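# Forced Solvability of Symmetric Tensor Quadratic Eigenvalue Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which symmetric outer coefficients $\mathcal A,\mathcal C$ make the tensor quadratic eigenvalue complementarity problem solvable for every symmetric middle coefficient $\mathcal B$, of any order. We give the exact answer in dimension $n\ge3$ when $-\mathcal C$ is strictly copositive and $\mathcal A$ is an $R_0$-tensor whose proper principal subtensors are strictly copositive. In this class, eigenvalues of both signs are forced if and only if the subset $\{\mathcal Ax^m\le0\}$ of the simplex is not diffeomorphic to a ball. If it is a ball, a solution is still forced unless $-\mathcal Ax^m/\mathcal Cx^m$ has positive derivative along some path from the ball to the boundary of the simplex. We deduce that no algorithm decides forced solvability, either in any fixed dimension $n\ge7$ or for outer coefficients of order four and variable dimension.

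**Key words:** *tensor quadratic eigenvalue complementarity problem, symmetric tensor, strictly copositive tensor, undecidability*

**Mathematics Subject Classification:** *15A69, 90C33, 57R52, 03D35*

## 1 Introduction

Let $\mathcal A,\mathcal B,\mathcal C$ be real tensors of order $m\ge2$ and dimension $n$, and let $\Delta=\{x\in\mathbb R^n:x\ge0,\ \mathbf 1^Tx=1\}$. A solution of the tensor quadratic eigenvalue complementarity problem TQEiCP$(\mathcal A,\mathcal B,\mathcal C)$ is a pair $(\lambda,x)\in\mathbb R\times\Delta$ with

$$
(\lambda^2\mathcal A+\lambda\mathcal B+\mathcal C)x^{m-1}\ge0,\qquad(\lambda^2\mathcal A+\lambda\mathcal B+\mathcal C)x^m=0. \tag{1.1}
$$

Here $(\mathcal Ax^{m-1})_i=\sum a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}$ and $\mathcal Ax^m=x^T\mathcal Ax^{m-1}$. We call $\lambda$ an eigenvalue.

The matrix problem was introduced by Seeger [15], whose existence theorem assumes co-regularity and co-hyperbolicity and so involves all three coefficients. Brás, Iusem and Júdice [2] found a condition on the outer coefficients alone. Li, Du and Zhang [7, Theorem 3.7] extended it to tensors: if $\mathcal A$ is strictly copositive and $\mathcal C$ is not an $S_0$-tensor, then (1.1) has a positive and a negative eigenvalue, whatever $\mathcal B$ is. Symmetric problems, which include the test problems of [7], have been treated by optimization methods in [4, 13] for matrices and in [8] for a related higher-degree tensor problem. The existence theorems in these works give sufficient conditions.

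Since $\mathcal B$ plays no part in the hypothesis of [7], two questions arise for symmetric problems. Exactly when do $\mathcal A$ and $\mathcal C$ force a solution for every symmetric $\mathcal B$? If they force a solution, do they force eigenvalues of both signs?

A symmetric problem depends only on the restrictions of its three forms to $\Delta$, so it makes sense for coefficients of different orders (see Section 2). We let $\mathcal B$ have any order. Our existence statements thus apply in particular to (1.1) as written, while the tensors $\mathcal B$ that we construct to remove eigenvalues may have order larger than $m$.

We answer both questions when strict copositivity of $\mathcal A$ is allowed to fail only in the interior of $\Delta$. Precisely, let $n\ge3$, let $-\mathcal C$ be strictly copositive, and let $\mathcal A$ be an $R_0$-tensor with $\mathcal Ax^m>0$ on $\partial\Delta$. Put $X=\{x\in\Delta:\mathcal Ax^m\le0\}$. Call a path from $X$ to $\partial\Delta$ an *ascent* if $-\mathcal Ax^m/\mathcal Cx^m$ has positive derivative along it. Theorem 3.8 gives three cases.

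- If $X$ is not diffeomorphic to a ball, every symmetric $\mathcal B$ gives eigenvalues of both signs.
- If $X$ is a ball with no ascent, every symmetric $\mathcal B$ gives an eigenvalue, but either sign can be avoided.
- If $X$ is a ball with an ascent, some symmetric $\mathcal B$ gives no eigenvalue.

The last two cases cannot be separated by deformation invariants of $R_0$-tensors, such as the degree of [5]; see Example 4.3. Moreover, forced solvability is undecidable for each fixed $n\ge7$, and also for $m=4$ with $n$ variable (Theorem 4.1). Hence no algorithmically checkable condition is both necessary and sufficient for general symmetric pairs.

Section 2 fixes terminology and quotes the results we need. Section 3 proves the solvability criterion, Section 4 contains the undecidability theorem and examples, and Section 5 concludes.

## 2 Preliminaries

From now on all tensors are symmetric, $n\ge3$ and $d=n-1$. Let $H\cong\mathbb R^d$ be the affine hull of $\Delta$. Interiors, boundaries and differentials are taken in $H$, and $\Delta^\circ$ is the interior of $\Delta$. A function on $\Delta$ is smooth if it is $C^\infty$ on a neighborhood of $\Delta$. A *ball* is a manifold diffeomorphic to the closed unit ball of $\mathbb R^d$. The tensor with all entries equal to one is denoted by $\mathcal E$.

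**Definition 2.1.** A tensor $\mathcal T$ is *strictly copositive* if $\mathcal Tx^m>0$ on $\Delta$. It is an *$S_0$-tensor* if $\mathcal Tx^{m-1}\ge0$ for some $x\in\Delta$. It is an *$R_0$-tensor* if no $x\in\Delta$ satisfies both $\mathcal Tx^{m-1}\ge0$ and $\mathcal Tx^m=0$.

**Definition 2.2.** A point $x\in\Delta$ is *stationary* for $f$ if $df(x)(y-x)\ge0$ for all $y\in\Delta$. If also $f(x)=0$, it is a *stationary zero*. A smooth function on $\Delta$ is *regular* if it has no stationary zero.

Stationary zeros do not change when $f$ is multiplied by a positive smooth function. Stationarity passes to $C^1$ limits, so regular functions form a $C^1$-open set.

For $f(x)=\mathcal Tx^m$, symmetry gives $df(x)(y-x)=m(y^T\mathcal Tx^{m-1}-f(x))$. Thus $\mathcal T$ is an $R_0$-tensor if and only if $f$ is regular. Write $\alpha,\beta,\gamma$ for the restrictions to $\Delta$ of the forms of $\mathcal A,\mathcal B,\mathcal C$. The same identity shows that

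$$
(\lambda,x)\text{ solves (1.1)}\iff x\text{ is a stationary zero of }\lambda^2\alpha+\lambda\beta+\gamma. \tag{2.1}
$$

Multiplying a form by $(\mathbf 1^Tx)^k$ raises the order of its tensor without changing its values on $\Delta$. When the three orders differ, TQEiCP$(\mathcal A,\mathcal B,\mathcal C)$ means (1.1) after raising them to a common order in this way. By (2.1), the solutions do not depend on which common order is used. As $\mathcal B$ ranges over tensors of all orders, $\beta$ ranges over all polynomials on $\Delta$.

**Definition 2.3.** The pair $(\mathcal A,\mathcal C)$ *forces solvability* if TQEiCP$(\mathcal A,\mathcal B,\mathcal C)$ has a solution for every symmetric $\mathcal B$ of every order.

**Lemma 2.4.** *Let $\mathcal A$ be an $R_0$-tensor and let $\Lambda$ be $\mathbb R$ or $[0,\infty)$. Suppose that, for some smooth $\beta_0$, the function $\lambda^2\alpha+\lambda\beta_0+\gamma$ is regular for all $\lambda\in\Lambda$. Then some symmetric $\mathcal B$ gives no eigenvalue in $\Lambda$.*

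*Proof.* The functions $(\lambda^2\alpha+\lambda\beta_0+\gamma)/(1+\lambda^2)$ with $\lambda\in\Lambda$, together with their limit $\alpha$, form a $C^1$-compact set of regular functions. They stay regular when $\beta_0$ is replaced by a sufficiently $C^1$-close polynomial. □

We use the following known results.

**Proposition 2.5.**

(i) ([14]) *If $e_1,e_2$ are orientation-preserving smooth embeddings of a closed $d$-ball into a connected oriented $d$-manifold without boundary, then $e_2=\Phi\circ e_1$ for a compactly supported diffeomorphism $\Phi$ of that manifold.*

(ii) ([10, §9]) *Let $d\ge6$. A compact contractible smooth $d$-manifold with simply connected boundary is a ball. So is the compact region bounded by a smoothly embedded $S^{d-1}$ in $\mathbb R^d$.*

(iii) ([18, Chapter II]) *If $M\subset\mathbb R^d$ is compact and connected, then every component of $\mathbb R^d\setminus M$ has connected boundary.*

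**Proposition 2.6** (Novikov; see [17, §10]).

(i) ([12, Appendix]) *Fix $d\ge6$. No algorithm decides, given $p\in\mathbb Q[y_1,\dots,y_d]$ with a compact zero set on which $\nabla p\ne0$, whether this zero set is diffeomorphic to $S^{d-1}$.*

(ii) ([16, Appendix]) *No algorithm decides whether a finite simplicial complex is contractible.*

We also use Tarski's decision procedure for first-order statements over $\mathbb R$, and the effective triangulation of compact semialgebraic sets [1].

## 3 The Solvability of Symmetric TQEiCP

We begin with a sufficient condition that applies to all symmetric $R_0$ pairs. Two compact subsets of $\Delta^\circ$ are called *isotopic* if a compactly supported smooth isotopy of $\Delta^\circ$ carries one onto the other. Put

$$
h(x)=-\sum_{i=1}^n\log x_i,\qquad K_\varepsilon(f)=\{x\in\Delta^\circ:f(x)+\varepsilon h(x)\le0\}.
$$

Regularity of $f$ is the Mangasarian–Fromovitz condition for the set $\{x\in\Delta:f\le0\}$. The next proposition is a smooth form of the stability theorem of Guddat, Jongen and Rückmann [6] for such sets.

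**Proposition 3.1.** *Let $f_t$, $0\le t\le1$, be a smooth family of regular functions. There is $\varepsilon_0>0$ such that the sets $K_\varepsilon(f_t)$, for $0<\varepsilon\le\varepsilon_0$ and $0\le t\le1$, are mutually isotopic compact smooth $d$-manifolds, possibly empty.*

*Proof.* We claim that $0$ is a regular value of every $f_t+\varepsilon h$ when $\varepsilon$ is small. Otherwise there are triples $(\varepsilon,t,x)\to(0,t_*,x_*)$ at which $f_t+\varepsilon h$ and its differential both vanish. For $y\in\Delta$,

$$
df_t(x)(y-x)=\varepsilon\Big(\sum_i\frac{y_i}{x_i}-n\Big)\ge-n\varepsilon,
$$

so $x_*$ is stationary for $f_{t_*}$. Taking the vertices of $\Delta$ for $y$ gives $\varepsilon/x_i\le c$ for a constant $c$. Hence $0\le\varepsilon h(x)\le n\varepsilon\log(c/\varepsilon)\to0$. Therefore $f_{t_*}(x_*)=0$, contrary to regularity.

Join two parameter pairs $(\varepsilon,t)$ by a segment, and let $G_s$ be the corresponding functions $f_t+\varepsilon h$. The sets $\{G_s\le0\}$ lie in one compact subset of $\Delta^\circ$, because $h\to\infty$ at $\partial\Delta$. The field $-(\partial_sG_s)\nabla G_s/\|\nabla G_s\|^2$, cut off away from the zero sets, generates the isotopy. □

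For a regular $f$, we call $K_\varepsilon(f)$ with small $\varepsilon$ the *core* of $f$. It is well defined up to isotopy. Two cases will be needed.

- If $f>0$ on $\partial\Delta$, the core is isotopic to $\{f\le0\}$. Indeed, this set is compact in $\Delta^\circ$ and contains every $K_\varepsilon(f)$, so the isotopy above extends to $\varepsilon=0$.
- If $f<0$ on $\Delta$, the core is a ball. Indeed, the segment from $f$ to $-1$ consists of regular functions, and $K_\varepsilon(-1)$ is a convex body with smooth boundary.

**Proposition 3.2.** *Let $\mathcal A,\mathcal C$ be $R_0$-tensors such that the cores of $\alpha$ and $\gamma$ are not isotopic. Then every symmetric $\mathcal B$ gives a positive and a negative eigenvalue.*

*Proof.* For each sign, the family $t^2\alpha\pm t(1-t)\beta+(1-t)^2\gamma$ joins $\gamma$ to $\alpha$. By Proposition 3.1 it is not regular for some $t\in(0,1)$. By (2.1), $\pm t/(1-t)$ is an eigenvalue. □

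**Remark 3.3.** Proposition 3.2 contains the symmetric case of [7, Theorem 3.7]. A strictly copositive $\mathcal A$ has empty core. If $\mathcal C$ is not an $S_0$-tensor, then it is an $R_0$-tensor. A minimizer $x$ of $\gamma$ satisfies $\mathcal Cx^{m-1}\ge\gamma(x)\mathbf 1$, so $\gamma(x)<0$ and the core of $\gamma$ is nonempty.

For the rest of this section we assume

> **(H)** $-\mathcal C$ is strictly copositive, $\mathcal A$ is an $R_0$-tensor, and $\alpha>0$ on $\partial\Delta$.

The last condition says that all proper principal subtensors of $\mathcal A$ are strictly copositive. Put

$$
\rho=\alpha/|\gamma|,\qquad X=\{x\in\Delta:\rho(x)\le0\}.
$$

The function $\rho$ is smooth on an open set $\Omega\supset\Delta$. The set $X$ is a compact smooth $d$-manifold in $\Delta^\circ$, possibly empty, and $d\rho\ne0$ on $\partial X$.

**Definition 3.4.** A piecewise smooth path $c$ in $\Omega$ is *rising* if all one-sided derivatives of $\rho\circ c$ are positive. An *ascent* is a rising path in $\Delta$ from $X$ to $\partial\Delta$.

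If $d\rho(y)\ne0$, then $y$ has arbitrarily small neighborhoods that are open cubes in a chart having $\rho$ as a coordinate. We call them *boxes*. Any two points $z,z'$ of a box with $\rho(z)<\rho(z')$ are joined by a rising path in that box.

Since $\gamma<0$, zero is never an eigenvalue. For $\lambda\ne0$, put $\mu=1/\lambda$ and $b=\beta/|\gamma|$. Then $\lambda^2\alpha+\lambda\beta+\gamma=\lambda^2|\gamma|F_\mu$, where

$$
F_\mu=\rho+\mu b-\mu^2.
$$

On $\Delta\setminus X$ there are unique positive smooth functions $u,v$ with

$$
uv=\rho,\qquad u-v=b,\qquad\text{so that}\qquad F_\mu=(u-\mu)(v+\mu). \tag{3.1}
$$

Hence a point $x\notin X$ is a stationary zero of some $F_\mu$ with $\mu>0$ exactly when it is stationary for $u$. The same holds for $\mu<0$ and $v$. Root functions of this kind are used for symmetric matrices in [4]. For us the point of (3.1) is that the outer coefficients fix the product $uv$, while the middle coefficient chooses its factorization.

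The next proof uses the set of points reachable by rising paths, a device that goes back to Calabi's work on closed one-forms [3].

**Proposition 3.5.** *Assume* (H), *and let $X$ be nonempty and connected. If there is no ascent, then $(\mathcal A,\mathcal C)$ forces solvability.*

*Proof.* We first surround $X$ by a connected set on which $\rho$ is constant. Let $R$ consist of $X$ and the endpoints of all rising paths that start in $X$. This set is connected. It lies in $\Delta^\circ$, since there is no ascent. It is open, as one sees by taking a box at a point of $\partial X$ or at the endpoint of a rising path.

Let $y\in\partial R$ satisfy $d\rho(y)\ne0$, and let $N$ be a box at $y$. Then

$$
R\cap N=\{z\in N:\rho(z)>\rho(y)\}. \tag{3.2}
$$

Indeed, points of $R$ accumulate at $y$, so every point of $N$ above the level $\rho(y)$ is reachable. No point of $R\cap N$ lies below this level, since $y\notin R$. None lies on it, since $R$ is open.

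By (3.2), $\rho$ takes only countably many values at the noncritical points of $\partial R$. With Sard's theorem, this shows that $\rho(\partial R)$ has measure zero.

Let $O$ be the unbounded component of $H\setminus\overline R$, and put $D=H\setminus O$. Then $D$ is a compact subset of $\Delta$. The set $\Sigma=\partial O=\partial D$ lies in $\partial R$, and it is connected by Proposition 2.5(iii). Thus $\rho(\Sigma)$ is an interval of measure zero, so $\rho$ is a positive constant on $\Sigma$.

Now suppose that some $\mathcal B$ gives no solution. Then every $F_\mu$ is regular, and $u,v$ have no stationary points. Since $uv$ is constant on $\Sigma$, a point $y\in\Sigma$ that maximizes $u$ on $\Sigma$ also minimizes $v$ there. We claim that

$$
u\le u(y)\ \text{ on }D\setminus X,\qquad v\ge v(y)\ \text{ on }\Delta\cap\overline O. \tag{3.3}
$$

For the first inequality, note that $F_\mu<0$ on $\Sigma$ when $\mu>u(y)$, and that $F_\mu<0$ on $D$ when $\mu$ is large. Suppose $\max_DF_\mu\ge0$ for some $\mu>u(y)$, and take the largest such $\mu$. The maximum is then zero and is attained in the interior of $D$. This gives a stationary zero, a contradiction. Hence $F_\mu<0$ on $D$ for all $\mu>u(y)$, and the inequality follows from (3.1).

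For the second inequality, the compact set $\Delta\cap\overline O$ is disjoint from $X$. If the minimum of $v$ on it were less than $v(y)$, it would be attained in $\Delta\cap O$. That set is relatively open in $\Delta$, so the minimizer would be stationary. This proves (3.3).

Since $y$ is not stationary for $v$, there is $z\in\Delta$ with $dv(y)(z-y)<0$. Put $y_t=y+t(z-y)$ for small $t>0$. The second part of (3.3) gives $y_t\notin\overline O$. The first part then gives $u(y_t)\le u(y)$. Consequently

$$
d\rho(y)(z-y)=v(y)\,du(y)(z-y)+u(y)\,dv(y)(z-y)<0.
$$

In particular, (3.2) applies at $y$. The lower half $N^-=\{x\in N:\rho(x)<\rho(y)\}$ of the box is connected and equals $N\setminus\overline R$. It meets $O$ because $y\in\partial O$, so $N^-\subset O$. But $y_t\in N^-$ for small $t$, which contradicts $y_t\notin\overline O$. □

For the converse we introduce polar coordinates around $X$ in which an ascent is a ray.

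**Lemma 3.6.** *Assume* (H), *and let $X$ be a ball. There are a closed Euclidean ball $Q\subset\Delta^\circ$ and a diffeomorphism $\Phi$ of $H$, compactly supported in $\Delta^\circ$, with $\Phi(Q)=X$. If there is an ascent, they can be chosen so that $\Phi$ maps some radial segment from $\partial Q$ to $\partial\Delta$ onto an ascent.*

*Proof.* The first assertion follows from Proposition 2.5(i) applied in $\Delta^\circ$.

Given an ascent, keep the part between its unique point $a\in\partial X$ and its first point $z\in\partial\Delta$. If $o$ is a point of this path close enough to $z$, the segment $[o,z]$ is rising. Replace the end of the path by this segment. Let $Q$ be a small Euclidean ball centered at $o$, and let $I=[a_0,z]$ be the part of the segment outside the interior of $Q$.

Choose an orientation-preserving embedding $e$ of a neighborhood of $Q$ with $e(Q)=X$ and $e(a_0)=a$. The image under $e$ of a short initial piece of $I$ leaves $X$ transversally, so it is rising. Using a box at $a$, we make the ascent begin with such a piece.

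We then round the corners. This preserves the rising property, because the directions with $d\rho>0$ form an open half-space. The result is a smooth ascent $\Gamma$, which is embedded since $\rho$ increases along it. Parametrize $\Gamma$ by $I$ so that the parametrization agrees with $e$ near $a_0$ and with the identity near $z$.

In the sphere $S=H\cup\{\infty\}$, put $L=Q\cup I\cup(S\setminus\Delta^\circ)$. Complete the tangent vector of $\Gamma$ to a positively oriented frame that agrees with $de$ near $a_0$ and with the identity near $z$. This is possible because the positively oriented completions of a vector form a connected set.

The frame defines a map of a thin tube around $I$. Patch it with $e$ near $Q$ and with the identity near $S\setminus\Delta^\circ$. On the overlaps, the maps agree to first order along $I$. The patched map is therefore an orientation-preserving local diffeomorphism along $L$. It is injective on $L$, so it embeds a neighborhood of $L$.

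That neighborhood contains a ball with $L$ in its interior: slightly enlarge $Q$ and $S\setminus\Delta^\circ$ to disjoint smooth balls, and join them by a thin tube around $I$. By Proposition 2.5(i), the embedding of this ball extends to a diffeomorphism of $S$. Its restriction to $H$ is the required $\Phi$. □

**Proposition 3.7.** *Assume* (H), *and let $X$ be a ball.*

(i) *Some symmetric $\mathcal B$ gives no positive eigenvalue.*

(ii) *If there is an ascent, some symmetric $\mathcal B$ gives no eigenvalue.*

*Proof.* Take $Q$ and $\Phi$ from Lemma 3.6, and let $Q$ have center $o$ and radius $r_0$. Outside the interior of $X$, define

$$
r(x)=\|\Phi^{-1}(x)-o\|,\qquad\theta(x)=\frac{\Phi^{-1}(x)-o}{r(x)}\in S^{d-1}.
$$

Let $\eta$ be the image under $\Phi$ of the radial field $x-o$. Then $\theta$ is a submersion, $d\theta(\eta)=0$ and $dr(\eta)>0$. Also $\eta(x)=x-o$ on $\partial\Delta$. For any smooth $f$,

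$$
x\text{ stationary for }f\ \Longrightarrow\ df(x)\eta(x)<0\ \text{ or }\ df(x)=0. \tag{3.4}
$$

In $\Delta^\circ$ this is clear. On $\partial\Delta$, the affine function $y\mapsto df(x)(y-x)$ is nonnegative on $\Delta$, so it is either positive at the interior point $o$ or identically zero.

Put $g=\frac12\log\rho$ on $\Delta\setminus X$, and let

$$
Z=\{x\in\Delta\setminus X:dg(x)\eta(x)\le0\}.
$$

This set is compact, because $d\rho(\eta)>0$ on $\partial X$.

Let $\psi$ be a smooth function on $\Delta$ that vanishes near $X$. Set $u=e^{g+\psi}$ and $v=e^{g-\psi}$, and extend $b=u-v$ by zero over $X$. Then $b$ is smooth, (3.1) holds, and $F_\mu=\rho-\mu^2<0$ on $X$ for $\mu\ne0$. We apply Lemma 2.4 with $\beta_0=|\gamma|b$. For (i), it suffices to choose $\psi$ so that $g+\psi$ has no stationary point in $\Delta\setminus X$. For (ii), we need this for both $g+\psi$ and $g-\psi$. If $Z$ is empty, $\psi=0$ works by (3.4), so assume $Z\neq\emptyset$.

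(i) Choose a smooth nondecreasing function $\chi$ that vanishes near $(-\infty,r_0]$ and has $\chi'>0$ on $r(Z)$. Put $\psi=K\chi(r)$, extended by zero over $X$. For large $K$ we have $d(g+\psi)(\eta)>0$ throughout $\Delta\setminus X$, and (3.4) applies.

(ii) By Lemma 3.6, the compact set $\theta(Z)$ misses some point $\theta_0\in S^{d-1}$. Hence there is a smooth function $\varphi$ on $S^{d-1}$ with no critical point in $\theta(Z)$. For instance, take a coordinate of the stereographic projection from $\theta_0$, cut off near $\theta_0$.

On $Z$, the differential of $\varphi\circ\theta$ is nonzero and annihilates $\eta$. By (3.4), neither of $\pm\varphi\circ\theta$ has a stationary point in $Z$. By compactness, we can fix $K$ so large that neither of $g\pm K\varphi\circ\theta$ has one there.

Next choose a smooth function $\chi$ with

$$
\chi=1\ \text{ on }[\min\nolimits_Zg-1,\infty),\qquad\chi=0\ \text{ near }-\infty,\qquad K\max|\chi'|\max|\varphi|<1.
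$$

This is possible because the transition interval may be arbitrarily long. Put $\psi=K\chi(g)\varphi(\theta)$. Since $g\to-\infty$ at $\partial X$, this function vanishes near $X$.

Near $Z$ we have $\psi=K\varphi\circ\theta$, so $g\pm\psi$ have no stationary point in $Z$. At all other points of $\Delta\setminus X$,

$$
d(g\pm\psi)(\eta)=\big(1\pm K\chi'(g)\varphi(\theta)\big)\,dg(\eta)>0,
$$

and (3.4) completes the proof. □

We can now state the criterion.

**Theorem 3.8.** *Let $n\ge3$, and let the symmetric tensors $\mathcal A,\mathcal C$ satisfy* (H). *Let $\mathcal B$ range over symmetric tensors of all orders.*

(a) *If $X$ is not a ball, then TQEiCP$(\mathcal A,\mathcal B,\mathcal C)$ has a positive and a negative eigenvalue for every $\mathcal B$.*

(b) *If $X$ is a ball and there is no ascent, then the problem is solvable for every $\mathcal B$. For some $\mathcal B$ all eigenvalues are negative, and for some $\mathcal B$ all are positive.*

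(c) *If $X$ is a ball and there is an ascent, then the problem has no solution for some $\mathcal B$.*

*Proof.* The core of $\alpha$ is $X$ and the core of $\gamma$ is a ball, so (a) follows from Proposition 3.2. Part (b) follows from Propositions 3.5 and 3.7(i), since replacing $\mathcal B$ by $-\mathcal B$ reverses the signs of the eigenvalues. Part (c) is Proposition 3.7(ii). □

**Remark 3.9.** For matrices satisfying (H), either $\mathcal A$ is strictly copositive or case (c) holds. So the other possibilities in Theorem 3.8 occur only at higher order.

To see this, suppose $\rho(x_0)<0$, and let $y$ minimize $\rho$ on $\partial\Delta$. For $0\le t\le\rho(y)$, the quadratic $\alpha+t\gamma$ is nonnegative on $\partial\Delta$ and negative at $x_0$. It has an interior minimum and is therefore convex on $H$. Taking $t=0$ shows that $X$ is a ball. Convexity also gives $\rho\le\rho(y)$ on $[x_0,y]$, and shows that $\rho$ has positive derivative along this segment wherever $\rho\ge0$. Thus the segment contains an ascent.

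## 4 Undecidability and Examples

If the order of $\mathcal B$ is prescribed, Tarski's procedure decides whether rational tensors $\mathcal A,\mathcal C$ give a solvable problem for all $\mathcal B$. We show that no procedure handles all orders at once. The passage from undecidability to a noncomputable degree bound follows an idea of Nabutovsky [11].

**Theorem 4.1.** *Consider rational symmetric tensors $\mathcal A$ such that $(\mathcal A,-\mathcal E)$ satisfies* (H). *No algorithm decides whether this pair forces solvability in either of the following settings:*

(i) *the dimension is any fixed $n\ge7$, and the order of $\mathcal A$ varies;*

(ii) *the order of $\mathcal A$ is four, and the dimension varies.*

*In neither setting is there a computable function of $\mathcal A$ that bounds the least order of a symmetric $\mathcal B$ giving no solution, whenever such a $\mathcal B$ exists.*

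*Proof.* Here $\rho=\alpha$. We identify any full-dimensional rational simplex in $\mathbb R^d$ with $\Delta$ by barycentric coordinates. A rational polynomial of degree at most $m$ on it is then the restriction of the form of a rational symmetric tensor of order $m$.

(i) Let $p$ be as in Proposition 2.6(i), with $d=n-1$. Using Tarski's procedure, we may assume that its zero set is nonempty and that $p>0$ near infinity. We can also find a rational simplex $\Delta$ whose interior contains the origin and $X=\{p\le0\}$. By Proposition 2.5(ii), $X$ is a ball if and only if $\{p=0\}$ is diffeomorphic to $S^{d-1}$.

Put $\alpha=(1+\|y\|^2)^Np$. Then (H) holds for every $N$, with the same set $X$. Let $z\in X$ have maximal norm, and let $s_1>1$ satisfy $s_1z\in\partial\Delta$. The derivative of $\alpha(sz)$ has the sign of

$$
\frac{d}{ds}p(sz)+\frac{2Ns\|z\|^2}{1+s^2\|z\|^2}\,p(sz).
$$

The first term is positive near $s=1$, and $p(sz)>0$ for $s>1$. So for large $N$ the segment $[z,s_1z]$ is an ascent. The existence of a straight ascent is a first-order statement, so a suitable $N$ can be computed.

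By Theorem 3.8, the resulting pair forces solvability exactly when $\{p=0\}$ is not diffeomorphic to a sphere. This is undecidable.

(ii) Let $P$ be a nonempty finite simplicial complex. There is a rational polynomial $p(y)$ with regular value $0$ such that $\{p\le0\}$ is compact and homotopy equivalent to $P$. Indeed, approximate a defining function of a smooth regular neighborhood of $P$ in $C^1$ on a large ball, and add a high power of a scaled $\|y\|^2$ to obtain positivity outside. Such a $p$ can be found by exhaustive search, because $\{p\le0\}$ can be triangulated effectively and homotopy equivalences have finite simplicial certificates.

We reduce the degree to four. Introduce a variable $w_a$ for each monomial $y^a$ with $2\le|a|\le\max(\deg p,7)$, and write $w_a=y^a$ when $|a|=1$. There are $k\ge6$ new variables. For each of them, choose a factorization $y^a=y^{a'}y_i$ and put $e_a=w_a-w_{a'}y_i$.

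The map $(y,w)\mapsto(y,e)$ is a triangular polynomial diffeomorphism, affine in $w$ for fixed $y$. Replacing the monomials of $p$ by the variables $w_a$ gives an affine function $\ell(y,w)$. It satisfies $\ell=p(y)+c(y)^Te$ for a polynomial vector $c$. For $M>0$, define

$$
\alpha=\ell+M\|e\|^2=p_M(y)+M\Big\|e+\frac{c(y)}{2M}\Big\|^2,\qquad p_M=p-\frac{\|c\|^2}{4M}.
$$

This polynomial has degree four in $(y,w)$.

Choose a rational simplex $\Delta$ in $(y,w)$-space whose interior contains $\{p\le0,\ e=0\}$. Let $Y$ be its projection to $y$-space. For large $M$ the following hold:

- for every $M'\ge M$, the function $p_{M'}$ is positive on $\partial Y$ and has $0$ as a regular value in $Y$;
- the set $\{y\in Y,\ \alpha\le0\}$ lies in $\Delta^\circ$.

These conditions are first-order, so such an integer $M$ can be computed. Then (H) holds, and $\{y\in Y:p_M\le0\}$ is isotopic to $\{p\le0\}$. With $\tilde e=\sqrt M\,(e+c/(2M))$, we have

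$$
X\cong\{(y,\tilde e):y\in Y,\ p_M(y)+\|\tilde e\|^2\le0\}.
$$

Fixing $y\in Y$ with $p_M(y)<0$ and moving $\tilde e$ outward along a ray gives an ascent.

The manifold $X$ is homotopy equivalent to $P$ and has dimension at least seven. Removing from $\partial X$ the submanifold $\{\tilde e=0\}$, of codimension $k$, leaves a copy of $\{y\in Y:p_M<0\}\times S^{k-1}$. Hence $\partial X$ is simply connected when $P$ is contractible. By Proposition 2.5(ii), $X$ is a ball if and only if $P$ is contractible. Theorem 3.8 and Proposition 2.6(ii) now give (ii).

Finally, a computable bound on the order of $\mathcal B$ would reduce forced solvability to a first-order statement. This would contradict (i) or (ii), respectively. □

Every compact smooth $d$-dimensional submanifold of $\Delta^\circ$ is isotopic to the set $X$ of some pair $(\mathcal A,-\mathcal E)$ satisfying (H). To see this, approximate a defining function in $C^1$ by a polynomial and apply Proposition 3.1 to the segment between them. Together with Theorem 3.8, this gives the following equivalence, in which (i) is the smooth four-dimensional Schoenflies conjecture.

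**Corollary 4.2.** *The following statements are equivalent.*

(i) *Every smoothly embedded $3$-sphere in $\mathbb R^4$ bounds a region diffeomorphic to the $4$-ball.*

(ii) *For every symmetric pair of dimension $n=5$ satisfying* (H) *with $\partial X$ diffeomorphic to $S^3$, some symmetric $\mathcal B$ gives no positive eigenvalue.*

We close with two examples.

**Example 4.3.** Case (b) occurs at order four in every dimension $n\ge3$. Put $\sigma=(\mathbf 1^Tx)^2$ and $s=4n^2x^Tx-4n\sigma$, and define

$$
\mathcal Ax^4=(s-\sigma)\sigma,\qquad\mathcal Cx^4=-(s-2\sigma)^2-\sigma^2.
$$

On $\Delta$ we have $s=4n^2\|x-\mathbf 1/n\|^2$, and on $\partial\Delta$ we have $s\ge4n/(n-1)>4$. Thus (H) holds, $X=\{s\le1\}$ is a Euclidean ball, and

$$
\rho=\frac{s-1}{(s-2)^2+1}.
$$

Every path from $X$ to $\partial\Delta$ meets $\{s=2\}$, where $\rho=1$, and later meets $\{s=4\}$, where $\rho=3/5$. So there is no ascent. The pair forces a solution but forces neither sign. The same holds for all nearby symmetric pairs.

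Now replace $\mathcal C$ by $-\mathcal E$ and take $\mathcal B=0$. For $\lambda\ne0$, the only stationary point of $\lambda^2(s-1)-1$ is the barycenter, where its value is negative. Hence this problem has no solution. Yet $\mathcal C$ and $-\mathcal E$ are joined by a segment of $R_0$-tensors, all negative on $\Delta$. Forced solvability is therefore determined neither by the signs of the outer forms nor by the deformation classes of the outer tensors.

**Example 4.4.** For $n=4$, choose $R_0$-tensors $\mathcal A$ and $\mathcal C$ whose cores are a knotted and an unknotted solid torus. The cores are diffeomorphic, but Proposition 3.2 gives eigenvalues of both signs for every symmetric $\mathcal B$.

For $n=5$, take $\mathcal C=-\mathcal E$ and let $X$ be Mazur's contractible manifold [9], which embeds in $\mathbb R^4$ and whose boundary is not simply connected. Both cores are contractible, but Theorem 3.8(a) again gives eigenvalues of both signs.

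## 5 Conclusions

For symmetric pairs of dimension $n\ge3$ satisfying (H), we determined when the outer coefficients of a TQEiCP force a solution, and when they force eigenvalues of both signs, for symmetric middle coefficients of all orders. The two properties differ. The second depends only on whether $X$ is a ball, while the first also depends on the existence of an ascent.

Forced solvability is undecidable in each fixed dimension $n\ge7$, and at order four with variable dimension. Outside (H) we proved only the sufficient condition of Proposition 3.2. We have not characterized the pairs that give a solution for every symmetric $\mathcal B$ of one prescribed order.
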